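# Dynamic programming on a tree in arbitrary dimension: sharp complexity exponents for semiconcave problems with quadratic control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree structure algorithms solve optimal control problems without a space grid. Their error estimates, however, call for a number of nodes exponential in $1/\varepsilon$, even after Proper Orthogonal Decomposition (POD).

We consider deterministic and stochastic problems with a fixed number of additive, unconstrained inputs and a quadratic control cost. The nonlinearity is bounded in $C^2$, and the state costs are bounded, Lipschitz and semiconcave. The noise is uncontrolled, can be simulated, and may be degenerate. We build a random tree that yields the value and a control to accuracy $\varepsilon$. Up to logarithmic factors, the logarithm of its size is at most an effective POD rank of the dynamics linearized along single trajectories. For bounded vector fields whose Jacobian is $\alpha$-Hölder in time in mean square, this gives $\exp(\varepsilon^{-1/(3+2\alpha)+o(1)})$ nodes in every dimension. No algorithm based on evaluations of the data has a smaller exponent on this class. For stochastic reaction diffusion equations in up to three space dimensions, with bounded reaction, smooth actuators and trace class noise, we obtain $\exp(\varepsilon^{-1/3+o(1)})$ nodes uniformly in the mesh.

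**Keywords:** Stochastic optimal control, Hamilton-Jacobi-Bellman equation, Tree structure, Proper Orthogonal Decomposition, Vanishing viscosity, Complexity

## 1. Introduction

Dynamic programming gives globally optimal controls, but a grid for the Hamilton-Jacobi-Bellman (HJB) equation is out of reach when the state comes from a discretized PDE. The tree structure algorithm of Alla, Falcone and Saluzzi [2] replaces the grid by the tree of all discrete trajectories. For Lipschitz and semiconcave data it is first order accurate [18]. Alla and Saluzzi [3] coupled it with POD and bounded the error by the time step plus $(\sum_{i>r}\sigma_i^2)^{1/2}$, where $\sigma_i$ are the singular values of the snapshots of the whole tree.

In that approach POD makes each node cheaper, but the bound on the number of nodes remains exponential in $1/\varepsilon$. Pruning reduces this number for special structures [13]. The paper [3] ends by proposing two further directions: to avoid a finite control set, and to treat stochastic problems.

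For stochastic problems, sparse sampling [12] is independent of the dimension but exponential in the number of time steps. For optimal stopping, the dimension-free bound of [7] is exponential in a power of $1/\varepsilon$. Polynomial cost has been proved for gradient dependent semilinear heat equations [4], where the noise is nondegenerate. For deterministic problems one can also branch on the coefficients of the control [11]. We know of no published result that identifies the dimension-free complexity for semiconcave data when the noise is degenerate or absent.

We show that POD singular values control the *size* of a suitable tree. Throughout, the inputs are additive and unconstrained, the control cost is quadratic, and hypotheses (H1)–(H3) of Section 2 hold. The results are the following.

1. A tree with $\exp(C\ell\log^3N)$ nodes gives the value and a control up to $C\varepsilon$ (Theorem 5.1). Here $N$ is the number of time steps, which is polynomial in $1/\varepsilon$, and $\ell$ is an effective POD rank of the linearized dynamics. The POD space may change from one trajectory to another and is never computed. The controls are not discretized.
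2. For bounded vector fields whose Jacobian is $\alpha$-Hölder in time in mean square, $\ell\le C\varepsilon^{-1/(3+2\alpha)}$ in every dimension. The exponent is $1/5$ for the time regularity assumed in [3], and $1/4$ with additive Brownian noise of bounded trace.
3. The exponent $1/(3+2\alpha)$ is optimal on this class (Theorem 6.1 and Corollary 6.2). The lower bound uses nonsmooth semiconcave final costs. With noise, a bound $\exp(c\varepsilon^{-1/8})$ holds even for final costs bounded in $C^2$, if the coefficients may vary rapidly in time (Proposition 6.3).
4. With a diffusion matrix $A$ and bounded $AB$, we have $\ell\le C\varepsilon^{-1/3}$ independently of $\|A\|$. This gives bounds for semilinear parabolic equations that do not depend on the mesh.

The algorithm is assembled from known ideas. Policy iteration is Newton's method [17, 10], and it converges quadratically near the solution of a regularized problem [5]. It can be implemented by nested simulation [14]. We follow the regularization parameter as in interior point methods [16]. The regularization is an artificial viscosity $\nu$, and the number of steps depends on how fast the value function varies with $\nu$.

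The main new ingredient is a dimension-free bound on this variation (Theorem 5.4). The classical vanishing viscosity rate $\sqrt\nu$ would only give back the exponent one. Chaintron and Daudin [6] and Cirant and Goffi [8] proved the rate $\nu\log(1/\nu)$ for quadratic and for uniformly convex Hamiltonians, with a constant that grows with the dimension. Like [8], we use a weighted second order estimate along optimal trajectories, in the spirit of Evans' adjoint method [9]. Our weight is a matrix, the correlation matrix of the linearized snapshots. This choice lets us treat a Hamiltonian that is strictly convex in only a few of arbitrarily many directions.

Section 2 states the problem and Section 3 introduces the effective rank. Section 4 describes the algorithm, which is analyzed in Section 5. Section 6 contains the PDE example and the lower bounds, and Section 7 lists the limitations.

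## 2. The optimal control problem

Let $\xi(s)$ be a progressively measurable process for a filtration $(\mathcal F_s)$, with values in a Borel space. It is not affected by the control, and time may be one of its components. We consider

$$\dot y(s)=Ay(s)+F(y(s),\xi(s))+Bu(s),\qquad y(0)=x\in\mathbb R^d,\tag{1}$$

where $B\in\mathbb R^{d\times m}$, together with

$$J(u)=\mathbb E\Big[\int_0^T\Big(L(y,\xi)+\tfrac12|u|^2\Big)ds+g(y(T),\xi(T))\Big],\qquad v=\inf_uJ(u).\tag{2}$$

Controls are progressively measurable and square integrable. They may also use independent random numbers, which does not change $v$.

Deterministic problems correspond to $\xi(s)=s$. The equation $dY=(AY+f(Y)+Bu)\,ds+dW$ takes the form (1) with

$$\xi(s)=\int_0^se^{(s-t)A}\,dW(t),\qquad y=Y-\xi,\qquad F(y,\xi)=f(y+\xi).$$

We make the following assumptions, with $\Lambda,\Gamma\ge1$, $\gamma\in[0,1)$ and $\kappa>0$. All data are jointly measurable, derivatives are taken in $y$, and bounds are uniform in $\xi$.

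**(H1)** $A$ is symmetric and negative semidefinite, $F$ is $C^2$ in $y$, and $|x|,\|B\|,|F|,\|DF\|\le\Lambda$. Moreover
$$|e^{tA}D^2F[a,b]|\le\Lambda t^{-\gamma}|a||b|,\qquad 0<t\le T.$$
This holds with $\gamma=0$ if $\|D^2F\|\le\Lambda$. The weaker form is needed for PDEs.

**(H2)** $L$ and $g$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz in $y$. The functions $L-\frac\Lambda2|y|^2$ and $g-\frac\Lambda2|y|^2$ are concave.

**(H3)** Let $h=T/N$ and $t_n=nh$. For every $N$ there is a chain $\xi_0,\dots,\xi_N$, adapted and Markov for $(\mathcal F_{t_n})$, with $\xi_0$ deterministic, whose transitions can be sampled. It satisfies
$$\mathbb E\Big[\int_0^T\omega(\xi(s),\xi_{\lfloor s/h\rfloor})\,ds+\omega(\xi(T),\xi_N)\Big]\le\Gamma N^{-\kappa},$$
where $\omega(\xi,\xi')=\sup_y|(F,L,g)(y,\xi)-(F,L,g)(y,\xi')|$.

The constants $C,c>0$ depend only on $\Lambda,T,m$ and the exponents in the hypotheses. **They never depend on $d$, $\|A\|$ or the dimension of $\xi$.**

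### 2.1. Dynamic programming with artificial viscosity

Let $\nu\ge0$ and $S=e^{hA}$. Let $G_n$ be independent standard Gaussian vectors in $\mathbb R^m$, independent of the chain. We use the discrete dynamics

$$z_n=y_n+B\big(hu_n+\sqrt{\nu h}\,G_n\big),\qquad y_{n+1}=\Phi(z_n,\xi_n):=S\big(z_n+hF(z_n,\xi_n)\big),\tag{3}$$

with cost $\sum_nh\big(L(y_n,\xi_n)+\frac12|u_n|^2\big)+g(y_N,\xi_N)$. The control $u_n$ is chosen before $G_n$ and $\xi_{n+1}$ are seen.

A *node* is a triple $(n,y,\xi)$. At a given node, $\mathcal P^\nu_u\phi$ denotes the mean of $\phi(y_{n+1},\xi_{n+1})$ when $u_n=u$. The value functions are

$$V^\nu_N=g,\qquad V_n^\nu=hL+\inf_{u\in\mathbb R^m}\Big\{\tfrac h2|u|^2+\mathcal P_u^\nu V^\nu_{n+1}\Big\}.\tag{4}$$

By the Markov property, no adapted control has expected cost below $V^\nu_n$. We also set
$$U_n(z,\xi)=\mathbb E\big[V^\nu_{n+1}(\Phi(z,\xi),\xi_{n+1})\,\big|\,\xi_n=\xi\big].$$
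The map $\Phi$ is $(1+h\Lambda)$-Lipschitz. By induction, $|V_n^\nu|\le\Lambda(1+T)$, and $V_n^\nu$ and $U_n$ are $K$-Lipschitz with $K=\Lambda(1+T)e^{\Lambda T}$. Put $R=\Lambda K$. For $\nu>0$ define, with $u_n=0$,
$$\mathcal D^\nu\phi=(\nu h)^{-1/2}\,\mathbb E\big[G_n\,\phi(y_{n+1},\xi_{n+1})\big].$$

**Lemma 2.1.** *Let $\theta:=R\sqrt{h/\nu}\le1/2$. Then (4) has a unique minimizer $u^*$, and*
$$|u^*|\le R,\qquad|u^*+\mathcal D^\nu V^\nu_{n+1}|\le R\theta.$$
*The excess $\mathcal A_n(u)$ of the expression in braces over its minimum satisfies*
$$\tfrac h4|u-u^*|^2\le\mathcal A_n(u)\le\tfrac{3h}4|u-u^*|^2.\tag{5}$$

*Proof.* The function $k(w)=\mathbb E\,U_n(y+B(w+\sqrt{\nu h}\,G_n),\xi)$ is the Gaussian average of an $R$-Lipschitz function on $\mathbb R^m$. Hence $|\nabla k|\le R$, $h\|D^2k\|\le\theta$ and $\nabla k(0)=\mathcal D^\nu V^\nu_{n+1}$. The expression in braces is $\frac h2|u|^2+k(hu)$. Its Hessian lies between $\frac h2I$ and $\frac{3h}2I$, and $u^*=-\nabla k(hu^*)$. All claims follow. ∎

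A *policy* $\pi$ draws at each node a random control with $|u|\le R$, using fresh random numbers. Let $J_n^{\pi,\nu}$ be its expected cost from that node. By (4),

$$J_n^{\pi,\nu}-V_n^\nu=\mathbb E\sum_{k\ge n}\mathcal A_k(u_k).\tag{6}$$

The *regret* $\operatorname{reg}_\nu(\pi)$ is the supremum of (6) over all nodes.

## 3. POD of the linearized dynamics

Consider a trajectory of (3) starting at time $n_0$. Let
$$M_n=D\Phi(z_n,\xi_n),\qquad M_{n,k}=M_{n-1}\cdots M_k,\qquad Z_{n,k}=M_{n,k}B.$$
The matrix $Z_{n,k}$ is the linear response at time $t_n$ to an impulse of the control at time $t_k$. We collect these *linearized snapshots* in
$$Y_n=\sqrt h\,[Z_{n,n_0},\dots,Z_{n,n-1}],\qquad\Sigma_n=Y_nY_n^T.$$
Then

$$\Sigma_{n_0}=0,\qquad\Sigma_{n+1}=M_n(\Sigma_n+hBB^T)M_n^T,\qquad\operatorname{tr}\Sigma_n\le C.\tag{7}$$

We define the *effective rank* by

$$\ell(\varepsilon)=1+\sup\ \mathbb E\sum_{n=n_0}^{N-1}h\operatorname{tr}\Big(B^T\big(\Sigma_n+(\varepsilon+\nu)I\big)^{-1}B\Big),\tag{8}$$

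where the supremum is over $\nu\ge0$, starting nodes and policies. In terms of the POD modes $\psi_i$ and the singular values $\sigma_i$ of $Y_n$, the trace equals $\sum_{i=1}^d|B^T\psi_i|^2/(\sigma_i^2+\varepsilon+\nu)$. It measures how poorly the newest snapshot $B$ is represented by the earlier ones. One always has $\ell(\varepsilon)\le C/\varepsilon$ for $\varepsilon\le1$.

**Proposition 3.1.** *Assume (H1), and let $\varepsilon\le1/2$ and $h\le\varepsilon/(2\Lambda)$.*

*(a) If $\|(-A)^\beta B\|\le\Lambda$ for some $\beta\in(0,1]$, then $\ell(\varepsilon)\le C\varepsilon^{-1/(1+2\beta)}$.*

*(b) Let $A=0$ and $\alpha\in(0,1]$. Suppose that for all $k\ge n$ and every possible value of $\xi_n$,*
$$\mathbb E\Big[\sup_y\|DF(y,\xi_k)-DF(y,\xi_n)\|^2\,\Big|\,\xi_n\Big]\le\Lambda^2(t_k-t_n)^{2\alpha}.\tag{9}$$
*Then $\ell(\varepsilon)\le C\varepsilon^{-1/(3+2\alpha)}$.*

*(c) Let $A=0$ and $r\ge1$. Suppose that along every trajectory the singular values of $Y_N$ satisfy $\sum_{i>r}\sigma_i^2\le r\varepsilon$. Then $\ell(\varepsilon)\le Cr\log(1/\varepsilon)$.*

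*Proof.* Put $\delta=\varepsilon+\nu$, and call $\mathsf t_n$ the trace in (8). If $b=Y_n\eta+\rho$, then
$$b^T(\Sigma_n+\delta I)^{-1}b=\max_w\big\{2w\cdot b-|Y_n^Tw|^2-\delta|w|^2\big\}\le|\eta|^2+|\rho|^2/\delta.$$
Apply this to each column of $B$. For $2\le q\le n-n_0$ and any weights $c_j$,

$$\mathsf t_n\le\frac mh\sum_{j=1}^qc_j^2+\frac1\delta\Big\|B-\sum_{j=1}^qc_jZ_{n,n-j}\Big\|_F^2.\tag{10}$$

Let $\tau=qh$ and choose $c_j=(4q+2-6j)/(q(q-1))$. These weights satisfy
$$\sum c_j=1,\qquad\sum jc_j=0,\qquad|c_j|\le4/q.$$
The first term of (10) is therefore at most $C/\tau$.

In case (a), the discrete Duhamel formula gives
$$\|Z_{n,n-j}-B\|\le\|(S^j-I)B\|+C\tau\le C\tau^\beta.$$

In case (b), write $F'_k=DF(z_k,\xi_k)$. Expanding the product gives
$$Z_{n,n-j}=B+jhF'_{n-1}B+h\sum_{k=n-j}^{n-1}(F'_k-F'_{n-1})B+O(\tau^2).$$
The weights cancel the second term. In root mean square, $|z_k-z_{n-1}|$ is at most $C(\tau+\sqrt{\nu\tau})$. By (9), the last two terms are then at most $C\tau(\tau^\alpha+\sqrt{\nu\tau})$ in root mean square.

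Set $\beta=1+\alpha$ in case (b). Since $\delta\ge\varepsilon$ and $\delta\ge\nu$, both cases give
$$\mathbb E\,\mathsf t_n\le C\big(1/\tau+\tau^{2\beta}/\varepsilon+1\big).$$
Let $s=t_n-t_{n_0}$ and $\tau_0=\varepsilon^{1/(1+2\beta)}$. If $s<\varepsilon$, use $\mathsf t_n\le C/\varepsilon$. Otherwise take $\tau$ comparable to $\min(s,\tau_0)$, which gives $\mathbb E\,\mathsf t_n\le C(1/s+1/\tau_0)$. Summation yields $\ell(\varepsilon)\le C(\log(1/\varepsilon)+1/\tau_0)$. This proves (a) and (b).

For (c), the matrix $M_{N,n}$ and its inverse have norm at most $e^{2\Lambda T}$. Put
$$\Xi_n=M_{N,n}\Sigma_nM_{N,n}^T=h\sum_{k<n}Z_{N,k}Z_{N,k}^T,\qquad X_n=hZ_{N,n}^T(\Xi_n+\varepsilon I)^{-1}Z_{N,n}.$$
Then $h\mathsf t_n\le C\operatorname{tr}X_n$ and $\|X_n\|\le C$. As in the elliptical potential lemma [1],
$$\operatorname{tr}X_n\le C\log\det(I+X_n)=C\log\frac{\det(\Xi_{n+1}+\varepsilon I)}{\det(\Xi_n+\varepsilon I)}.$$
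The sum telescopes to $C\sum_i\log(1+\sigma_i^2/\varepsilon)$. This is at most $Cr\log(1/\varepsilon)+C\varepsilon^{-1}\sum_{i>r}\sigma_i^2$. ∎

## 4. The algorithm on a tree structure

The inputs are $\varepsilon$, $N$ and a number $\ell\ge\ell(\varepsilon)$, for instance a bound from Proposition 3.1. Policies are recursive procedures and are evaluated only at the nodes where they are needed.

**Improvement of a policy.** Given a policy $\pi$ and $0<\nu'\le\nu$, the policy $\mathcal I_{\nu',\nu}\pi$ acts at a node as follows.

- It draws $N^2$ independent children by (3), with control $0$, viscosity $\nu'$ and Gaussian vectors $G^i$.
- From child $i$ it simulates one branch up to time $T$, with policy $\pi$ and viscosity $\nu$. It records the cost $\mathcal C^i$ of this branch.
- It returns the projection onto the ball $|u|\le R$ of
$$-\frac1{N^2\sqrt{\nu'h}}\sum_{i=1}^{N^2}G^i\,\mathcal C^i.\tag{11}$$

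**Continuation in the viscosity.** Set
$$\nu_0=48\Lambda(1+T),\qquad\nu_*=\varepsilon/\ell,\qquad k_0=\lceil\log_2\log_2N\rceil.$$
Start with $\nu=\nu_0$ and $\pi=0$, and apply $\mathcal I_{\nu,\nu}$ to $\pi$ a total of $k_0$ times. While $\nu>\nu_*$, repeat two steps.

- *Predictor.* Put $\nu'=\max\{\nu_*,(1-c_0/\ell)\nu\}$. Replace $\pi$ by $\mathcal I_{\nu',\nu}\pi$ and $\nu$ by $\nu'$.
- *Corrector.* Apply $\mathcal I_{\nu,\nu}$ a further $k_0$ times.

The constant $c_0$ is fixed in Section 5. Call the last policy $\pi_*$.

**Approximation of the value.** The estimate $\hat v$ is the average cost of $\lceil\varepsilon^{-2}\rceil$ independent branches from $(0,x,\xi_0)$, with policy $\pi_*$ and viscosity $\nu_*$.

**Computation of the control.** Run (3) with viscosity $\nu_*$ and policy $\pi_*$, using the observed values $\xi_n$ and simulated vectors $G_n$. Apply $\hat u(s)=u_n$ on $[t_n,t_{n+1})$ to the system (1). The artificial noise is present only in the simulation.

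**Size of the tree.** If one call to $\pi$ creates at most $Q$ nodes, one call to $\mathcal I_{\nu',\nu}\pi$ creates at most $N^3(Q+1)$. Each node requires one step of (3) and one evaluation of the cost. A depth-first traversal stores only a bounded number of nodes per improvement.

## 5. Error estimates and complexity

**Theorem 5.1.** *Assume (H1)–(H3). There are constants $c_0,C_0,C$ with the following property. Let $\varepsilon\le1/2$, and suppose that*
$$\ell\ge\ell(\varepsilon),\qquad N\ge C_0(\ell/\varepsilon)^4,\qquad\Gamma N^{-\kappa}\le\varepsilon.$$
*Then the algorithm satisfies*
$$J(\hat u)\le v+C\varepsilon,\qquad\big(\mathbb E|\hat v-v|^2\big)^{1/2}\le C\varepsilon,$$
*and it creates at most $\exp(C\ell\log^3N)$ nodes.*

Since $\ell(\varepsilon)\le C/\varepsilon$ for every $N$, we can take $N$ polynomial in $\Gamma/\varepsilon$. Proposition 3.1 then gives explicit bounds.

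**Corollary 5.2.** *Under (H1)–(H3), accuracy $C\varepsilon$ is reached with at most*
$$\exp\big(C\varepsilon^{-p}\log^3(\Gamma/\varepsilon)\big)$$
*nodes, where $p=1/(1+2\beta)$ in case (a) of Proposition 3.1 and $p=1/(3+2\alpha)$ in case (b). In case (c), $\exp(Cr\log^4(\Gamma/\varepsilon))$ nodes suffice.*

We treat in turn the time discretization, the dependence on $\nu$ and the improvement step.

**Lemma 5.3.** *Let $\eta=\sqrt h+\Gamma N^{-\kappa}$. Then $V_0^0(x,\xi_0)\le v+C\eta$. If $u$ is adapted, bounded by $R$ and constant on each $[t_n,t_{n+1})$, then $J(u)$ is within $C\eta$ of its expected discrete cost with $\nu=0$.*

*Proof.* Since $L$ and $g$ are bounded, it suffices to consider controls with $\mathbb E\|u\|_{L^2}^2\le C$. Put
$$u_n=\mathbb E\Big[\frac1h\int_{t_n}^{t_{n+1}}u\,ds\,\Big|\,\mathcal F_{t_n}\Big],$$
where any independent random numbers are included in $\mathcal F_0$. This does not increase the control cost, and it leaves adapted step controls unchanged. With $f=F(y,\xi)+Bu$,
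$$y(t_n)=S^nx+\int_0^{t_n}e^{(t_n-s)A}f\,ds,\qquad y_n=S^nx+\sum_{k<n}hS^{n-k}\big(F(y_k+hBu_k,\xi_k)+Bu_k\big).$$

The spectral theorem gives $\|e^{(t+r)A}-e^{tA}\|\le\min(1,h/t)$ for $0\le r\le h$. So replacing the kernel by $S^{n-k}$ on $[t_k,t_{k+1})$ changes the integral by at most $\sqrt{2h}\,\|f\|_{L^2}$. For the same reason, on that interval,
$$|y(s)-y(t_k)|\le\min(1,h/t_k)|x|+C\sqrt h\,\|f\|_{L^2}.$$
The vectors $S^{n-k}B\big(\int_{t_k}^{t_{k+1}}u\,ds-hu_k\big)$ are martingale differences, and their second moments sum to at most $Ch$. With (H3) we obtain
$$\mathbb E|y(t_n)-y_n|\le C\eta+\Lambda h\sum_{k<n}\mathbb E|y(t_k)-y_k|.$$
By Grönwall's lemma, (H2) and (H3), the expected state costs differ by at most $C\eta$. ∎

The next result is the core of the paper.

**Theorem 5.4.** *Assume (H1) and (H2). Let $\ell\ge\ell(\varepsilon)$ and $\max\{\varepsilon/\ell,\,4R^2h\}\le\nu\le\nu_0$.*

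*(i) The functions $U_n$ are semiconcave with constant $C$.*

*(ii) For $0\le\nu'\le\nu$, at every node,*
$$-C(\nu-\nu')\le V_n^{\nu'}-V_n^\nu\le C\ell(\nu-\nu').$$

*(iii) Let $\operatorname{reg}_\nu(\pi)\le a$. Generate controls by running $\pi$ with viscosity $\nu$ from $(0,x,\xi_0)$. Apply them to (3) with viscosity $0$ and the same chain. Then the expected cost is at most $V_0^\nu(x,\xi_0)+C\ell\nu+C\sqrt{a/\nu}$.*

*Proof.* Mollifying $L$ and $g$ in $y$ preserves (H2) and does not affect (8). It changes all values, costs and regrets by a uniformly small amount. We may therefore assume that $L$ and $g$ have bounded continuous second derivatives. Only upper bounds on these derivatives enter the constants.

*Step 1: derivatives of the value function.* Follow the optimal trajectory with viscosity $\nu$ from any node at time $n_0$. Let $\mathbb E_n$ be the expectation given the trajectory up to $(y_n,\xi_n)$. Put
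$$\lambda_n=M_n^T\nabla V^\nu_{n+1},\qquad p_n=\mathbb E_n\lambda_n=\mathbb E_n\nabla U_n(z_n),\qquad P_n=\mathbb E_nD^2U_n(z_n).$$
The minimizer solves $u^*=-B^Tp_n$, and $h\|B^TP_nB\|\le1/2$ by the proof of Lemma 2.1. By backward induction and the implicit function theorem, $V_n^\nu$ is $C^2$ with bounded derivatives, and

$$\nabla V_n^\nu=h\nabla L+p_n,\tag{12}$$

$$\begin{aligned}D^2V_n^\nu&=hD^2L+P_n-hP_nB(I+hB^TP_nB)^{-1}B^TP_n\\&\le h\Lambda I+P_n-\tfrac{2h}3P_nBB^TP_n.\end{aligned}\tag{13}$$

The chain rule and Gaussian integration by parts give

$$P_n=\mathbb E_n\big[M_n^TD^2V^\nu_{n+1}M_n+Q_n\big],\qquad\mathbb E_n[\lambda_nG_n^T]=\sqrt{\nu h}\,P_nB,\tag{14}$$

where $w^TQ_nw=h\,\nabla V^\nu_{n+1}\cdot SD^2F(z_n,\xi_n)[w,w]$.

For $k>n$, let $w_k=M_{k,n+1}SD^2F[w,w]$. By Duhamel's formula and (H1),
$$|w_k|\le\Lambda(t_k-t_n)^{-\gamma}|w|^2+\Lambda h\sum_{n<j<k}|w_j|.$$
Grönwall's lemma gives, along any trajectory,

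$$\big|M_{k,n+1}SD^2F[w,w]\big|\le C(t_k-t_n)^{-\gamma}|w|^2.\tag{15}$$

Iterating (12) gives
$$\nabla V^\nu_{n+1}=\mathbb E_{n+1}\Big[\sum_{k=n+1}^{N-1}hM_{k,n+1}^T\nabla L+M_{N,n+1}^T\nabla g\Big].$$
Hence $\|Q_n\|\le Ch(T-t_n)^{-\gamma}$, and these bounds sum to at most $C$. Now (13), (14) and $\|M_n\|\le1+h\Lambda$ give $D^2V_n^\nu\le CI$ and $D^2U_n\le CI$ by induction. This proves (i).

*Step 2: two quadratic estimates.* By (14) and Bessel's inequality,
$$\nu h\|P_nB\|_F^2\le\mathbb E_n|\lambda_n|^2-|p_n|^2\le\mathbb E_n|\nabla V^\nu_{n+1}|^2-|\nabla V_n^\nu|^2+Ch.$$
Summing over $n$ gives

$$\mathbb E\sum_nh\|P_nB\|_F^2\le C/\nu.\tag{16}$$

Define
$$H=-\mathbb E\sum_nh\operatorname{tr}(B^TP_nB),\qquad a_n=\mathbb E\operatorname{tr}(D^2V_n^\nu\,\Sigma_n).$$
The matrix $\Sigma_n$ is known at time $n$. So (7) and (14) give
$$\mathbb E\operatorname{tr}\big(P_n(\Sigma_n+hBB^T)\big)\le a_{n+1}+Ch(T-t_n)^{-\gamma}.$$
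Take the trace of (13) against $\Sigma_n\ge0$ and insert this bound:
$$\tfrac{2h}3\,\mathbb E\operatorname{tr}(B^TP_n\Sigma_nP_nB)\le a_{n+1}-a_n-h\,\mathbb E\operatorname{tr}(B^TP_nB)+Ch(T-t_n)^{-\gamma}.$$
We have $a_{n_0}=0$, and $a_N\le C$ because $g$ is semiconcave. Therefore

$$\mathbb E\sum_nh\operatorname{tr}(B^TP_n\Sigma_nP_nB)\le\tfrac32H+C.\tag{17}$$

*Step 3: the bound on $H$.* Let $\delta=\varepsilon+\nu$, so that $\delta\le(\ell+1)\nu$. Young's inequality gives
$$-\operatorname{tr}(B^TP_nB)\le\tfrac13\operatorname{tr}\big(B^TP_n(\Sigma_n+\delta I)P_nB\big)+\tfrac34\operatorname{tr}\big(B^T(\Sigma_n+\delta I)^{-1}B\big).$$
By (8), (16) and (17), $H\le\frac12H+C+C\delta/\nu+\frac34\ell$. Thus

$$H\le C\ell.\tag{18}$$

*Step 4: changing the noise.* Freeze the optimal controls as random variables, and replace $\sqrt\nu$ in (3) by a parameter $r$. Let $j(r)$ be the expected cost. Then $V_{n_0}^{r^2}\le j(r)$, with equality at $r=\sqrt\nu$.

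Denote derivatives in $r$ by dots. They satisfy
$$\dot z_n=\dot y_n+\sqrt hBG_n,\qquad\dot y_{n+1}=M_n\dot z_n,\qquad\ddot y_k=\sum_{n<k}hM_{k,n+1}SD^2F[\dot z_n,\dot z_n].$$
Since $G_n$ is independent of $\dot y_n$, we get $\mathbb E|\dot y_n|^2\le C$ and $\mathbb E|\dot z_n|^2\le C$. Then (15) gives $\mathbb E|\ddot y_k|\le C$. By (H2), $j''(r)\le C$ for all $r$.

At $r=\sqrt\nu$, (12) and (14) give
$$\mathbb E[\nabla V^\nu_{n+1}\cdot\dot y_{n+1}]=\mathbb E[(\nabla V_n^\nu-h\nabla L)\cdot\dot y_n]+h\sqrt\nu\,\mathbb E\operatorname{tr}(B^TP_nB).$$
Summation shows that $j'(\sqrt\nu)=-\sqrt\nu H$. Both $\sqrt\nu(\sqrt\nu-\sqrt{\nu'})$ and $(\sqrt\nu-\sqrt{\nu'})^2$ are at most $\nu-\nu'$. Taylor's formula and (18) therefore yield

$$j(\sqrt{\nu'})\le V_{n_0}^\nu+C\ell(\nu-\nu').\tag{19}$$

This proves the upper bound in (ii).

For the lower bound, split the Gaussian increment into independent parts with variances $\nu'h$ and $(\nu-\nu')h$. By (i), there is a constant $C_1$ such that, for every $u$,

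$$\mathcal P_u^\nu V^\nu_{n+1}\le\mathcal P_u^{\nu'}V^\nu_{n+1}+C_1(\nu-\nu')h.\tag{20}$$

Induction in (4) gives $V_n^\nu\le V_n^{\nu'}+C_1(\nu-\nu')(T-t_n)$.

*Step 5: approximate policies.* Let $\mu$ and $\mu^*$ be the laws of the chain together with the inputs $hu_n+\sqrt{\nu h}\,G_n$, under $\pi$ and under the optimal policy respectively. These variables determine the viscous trajectory, and hence $u_n^*=u^*(n,y_n,\xi_n)$. The chain rule and convexity of relative entropy, with (5) and (6), give
$$\mathrm{KL}(\mu\,\|\,\mu^*)\le\frac1{2\nu}\,\mathbb E\sum_nh|u_n-u_n^*|^2\le\frac{2a}\nu.$$

The cost of the inviscid system driven by $(u_n^*)$ is a function of the same variables, bounded by $C$. Its mean under $\mu^*$ is $j(0)$. By Pinsker's inequality, its mean under $\mu$ is at most $j(0)+C\sqrt{a/\nu}$. Driving the inviscid system by $u_n$ instead changes the mean by at most
$$C\,\mathbb E\sum_nh|u_n-u_n^*|\le C\sqrt a.$$
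Now (19) with $\nu'=0$ proves (iii). ∎

The following lemma covers both the predictor and the corrector.

**Lemma 5.5.** *Let $\theta\le1/2$. Let $e_n$ be functions of the node with $0\le e_n\le a\le\nu/24$ and*
$$e_n\ge\inf_{|u|\le R}\big\{\mathcal A_n(u)+\mathcal P_u^\nu e_{n+1}\big\}.\tag{21}$$
*Suppose that at every node the control $\hat u$ drawn by a policy $\hat\pi$ satisfies*
$$\mathbb E|\hat u-u^*|^2\le2|\mathcal D^\nu e_{n+1}|^2+\zeta.$$
*Then $\operatorname{reg}_\nu(\hat\pi)\le6a^2/\nu+T\zeta+Ch/\nu$.*

*Proof.* Fix a node. Let $X$ be the value of $e_{n+1}$ at the random child obtained with control $0$. Put
$$s^2=\operatorname{Var}X,\qquad q=\mathcal D^\nu e_{n+1},\qquad b=\nu\theta^4.$$
Bessel's inequality gives $h|q|^2\le s^2/\nu$.

Using a control $|u|\le R$ amounts to weighting the law of $G_n$ by $\rho=\exp(w\cdot G_n-|w|^2/2)$, where $w=u\sqrt{h/\nu}$ and $|w|\le\theta$. The variable $\rho-1-w\cdot G_n$ has mean zero and second moment $e^{|w|^2}-1-|w|^2\le\theta^4$. Hence

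$$|\mathcal P_u^\nu e_{n+1}-\mathbb EX-hu\cdot q|\le\theta^2s\le\frac{s^2}{4\nu}+b.\tag{22}$$

Also $\mathbb P(\rho<\frac12)\le\mathbb P(w\cdot G_n<-\frac12)\le48\theta^4$. So the variance of $e_{n+1}$ under the control $u$ satisfies

$$\operatorname{Var}_ue_{n+1}\ge\frac{s^2}2-24\theta^4a^2\ge\frac{s^2}2-\frac{\nu b}{24}.\tag{23}$$

By (5), $h(u^*-u)\cdot q-\mathcal A_n(u)\le h|q|^2$. Combining this with (21) and (22),
$$\begin{aligned}\mathcal P^\nu_{\hat u}e_{n+1}-e_n&\le h(\hat u-u^*)\cdot q+h|q|^2+\frac{s^2}{2\nu}+2b\\&\le\frac h2|\hat u-u^*|^2+\frac{2s^2}\nu+2b.\end{aligned}$$
Averaging over $\hat u$, and using (5) again,

$$\mathbb E(\mathcal P^\nu_{\hat u}e_{n+1}-e_n)_+\le\frac{3s^2}\nu+\frac{h\zeta}2+2b,\qquad\mathbb E\,\mathcal A_n(\hat u)\le\frac{3s^2}{2\nu}+\frac{3h\zeta}4.\tag{24}$$

Let $\Psi(e)=\frac6\nu(2ae-e^2)$. On $[0,a]$ we have $0\le\Psi\le6a^2/\nu$ and $0\le\Psi'\le\frac12$. Since $\Psi$ is quadratic,
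$$\mathcal P^\nu_{\hat u}\Psi(e_{n+1})\le\Psi(e_n)+\tfrac12(\mathcal P^\nu_{\hat u}e_{n+1}-e_n)_+-\frac6\nu\operatorname{Var}_{\hat u}e_{n+1}.$$
Insert (23) and (24). The terms in $s^2$ cancel, and we obtain
$$\mathbb E\big[\mathcal A_n(\hat u)+\mathcal P^\nu_{\hat u}\Psi(e_{n+1})\big]\le\Psi(e_n)+h\zeta+\tfrac54b.$$
Sum this along a trajectory of $\hat\pi$, and use (6) and $Nb=TR^4h/\nu$. ∎

*Proof of Theorem 5.1.* We have $h\le T\nu_*^4/C_0$. For large $C_0$, Lemma 2.1 and Theorem 5.4 therefore apply on $[\nu_*,\nu_0]$.

The costs $\mathcal C^i$ are bounded by $C$. So (11) has mean $-\mathcal D^{\nu'}J_{n+1}^{\pi,\nu}$ and variance at most $C/(N^2\nu'h)\le Ch/\nu'$. Let $u^*$ be the minimizer for viscosity $\nu'$. The projection does not increase the distance to $u^*$. By Lemma 2.1, the control $u$ returned by $\mathcal I_{\nu',\nu}\pi$ satisfies

$$\mathbb E|u-u^*|^2\le\Big(\big|\mathcal D^{\nu'}(J^{\pi,\nu}_{n+1}-V^{\nu'}_{n+1})\big|+C\sqrt{h/\nu'}\Big)^2+Ch/\nu'.\tag{25}$$

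We show that every corrector phase starts with regret at most $\nu/24$ and ends with regret at most $Ch/\nu$. The first phase starts correctly, because the zero policy has regret at most $2\Lambda(1+T)=\nu_0/24$.

*Corrector.* The functions $e_n=J_n^{\pi,\nu}-V_n^\nu$ satisfy (21) by (6). Let $\rho_k$ be $6/\nu$ times the regret after $k$ improvements. As long as $\rho_k\le\frac14$, (25) and Lemma 5.5 give
$$\rho_{k+1}\le\rho_k^2+w,\qquad w=Ch/\nu^2.$$
For large $C_0$ we have $w\le\frac18$. Induction then gives $\rho_k\le\max\{2^{-2^k-1},2w\}\le\frac14$. After $k_0$ steps the regret is at most $\nu/N+Ch/\nu\le Ch/\nu$.

*Predictor.* Put
$$e_n=V_n^{\nu'}-V_n^\nu+C_1(\nu-\nu')(T-t_n).$$
By Theorem 5.4 and its proof, $0\le e_n\le C\ell(\nu-\nu')\le Cc_0\nu$. Fix $c_0\le\frac12$ so small that this is at most $\nu'/24$.

Insert the minimizer $u^*$ for viscosity $\nu'$ into the equation for $V_n^\nu$, and use (20). This gives $e_n\ge\mathcal P^{\nu'}_{u^*}e_{n+1}$, so (21) holds at viscosity $\nu'$.

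Up to an additive constant, which $\mathcal D^{\nu'}$ annihilates,
$$J^{\pi,\nu}_{n+1}-V^{\nu'}_{n+1}=(J^{\pi,\nu}_{n+1}-V^\nu_{n+1})-e_{n+1}.$$
The first term on the right is bounded by $Ch/\nu$, so its image under $\mathcal D^{\nu'}$ has norm at most $C\sqrt h\,\nu^{-3/2}$. By (25), Lemma 5.5 applies with $\zeta=Ch/\nu^3$. The new regret is at most
$$\nu'/96+Ch/\nu^3\le\nu'/24,$$
provided $C_0$ is large. This completes the induction.

*Accuracy.* The regret $a$ of $\pi_*$ satisfies $\sqrt{a/\nu_*}\le C\sqrt h/\nu_*\le C\varepsilon$, and $\ell\nu_*=\varepsilon$. Lemma 5.3 and Theorem 5.4 give
$$v\le J(\hat u)\le V_0^{\nu_*}(x,\xi_0)+C\varepsilon\le V_0^0(x,\xi_0)+C\varepsilon\le v+C\varepsilon.$$
The estimate $\hat v$ has variance at most $C\varepsilon^2$, and its mean is within $a\le\varepsilon$ of $V_0^{\nu_*}(x,\xi_0)$. Both error bounds follow.

*Size.* There are at most $C\ell\log(\nu_0/\nu_*)\le C\ell\log N$ viscosities, and at most $k_0+1$ improvements for each. Every improvement multiplies $Q+1$ by at most $2N^3$. The outputs require at most $CN\varepsilon^{-2}$ calls to $\pi_*$. The logarithm of the number of nodes is thus at most $C\ell\log^2N\log\log N$. ∎

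**Remark 5.6.** If $\ell(\varepsilon)\le C\varepsilon^{-p}$, Theorem 5.4 with $\varepsilon=\nu^{1/(1+p)}$ gives
$$|V_n^\nu-V_n^0|\le C\nu^{1/(1+p)}$$
for small $\nu$ and all sufficiently small $h$. The dimension-free vanishing viscosity rate is therefore at least $5/6$ for $\alpha=1$, $4/5$ for $\alpha=1/2$, and $3/4$ for $\beta=1$.

## 6. Test problems and lower bounds

The examples in this section are analytical. We report no numerical experiments.

### 6.1. Test 1: Stochastic reaction diffusion equation

On $(0,1)^k$ with $k\le3$ and homogeneous Dirichlet conditions, consider
$$dY=\Big(\Delta Y+\phi(Y)+\sum_{j=1}^mb_ju_j\Big)ds+dW.$$
Assume that $\phi\in C^2$, that $\phi,\phi',\phi''$ are bounded, that the initial datum is bounded, and that the $b_j$ are $C^2$ with compact support. Discretize by standard finite differences, and scale the coordinates so that $|\cdot|$ is the discrete $L^2$ norm. Let the discretized Wiener process have any covariance of trace at most one. The costs may be any functions satisfying (H2), such as $\min\{|Y|^2,1\}$. This is a stochastic analogue of the first test in [3], with truncated reaction and cost.

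The normalized eigenvectors of $A$ are uniformly bounded grid functions, with eigenvalues at most $-c|j|^2$ for $j\in\mathbb N^k$. Hence $|e^{tA}w|\le Ct^{-k/4}\|w\|_{L^1}$. Since $\|\phi''(Y)ab\|_{L^1}\le C|a||b|$, (H1) holds with $\gamma=k/4$.

The stochastic convolution $\xi$ can be sampled exactly. The semigroup bound used in Lemma 5.3 gives $\mathbb E|\xi(s)-\xi(t_n)|^2\le3h$ on $[t_n,t_{n+1}]$, so (H3) holds with $\kappa=1/2$. Finally, $\|AB\|\le C$. None of these constants depends on the mesh. By Corollary 5.2,
$$\exp\big(C\varepsilon^{-1/3}\log^3(1/\varepsilon)\big)$$
nodes suffice for every mesh and every such covariance.

### 6.2. Test 2: Optimality of the exponents

We now consider any randomized algorithm that knows the dynamics and learns $g$ through adaptively chosen point evaluations. We call it *$\varepsilon$-accurate* on a class if, for each problem in the class, it returns $v$ within $\varepsilon$ with probability at least $2/3$. The proofs use the classical method of hiding a perturbation from the queries [15].

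**Theorem 6.1.** *Fix deterministic dynamics satisfying (H1) with $A=0$, and let $L=0$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of the derivative $\mathcal K:L^2(0,T;\mathbb R^m)\to\mathbb R^d$ of $u\mapsto y(T)$ at $u=0$. If $0<\varepsilon\le c\sigma_r^2$, every algorithm that is $\varepsilon$-accurate for all $g$ satisfying (H2) needs at least $e^{r/8}/3$ evaluations in the worst case.*

The operator $\mathcal K$ is the continuous-time version of the snapshot matrix $Y_N$. So the same kind of singular values, at the same threshold $\sigma_i^2\approx\varepsilon$, appear here and in Proposition 3.1(c).

*Proof.* Let $\bar y$ be the uncontrolled final state. By Grönwall's lemma,
$$|y(T)-\bar y-\mathcal Ku|\le C_2\|u\|_{L^2}^2.$$
Write $\sigma=\sigma_r$, and let $\psi_i$ be the left singular vectors of $\mathcal K$. Define $Q:\mathbb R^d\to\mathbb R^r$ by $(Qy)_i=(\sigma/\sigma_i)\,\psi_i\cdot y$. Then $\|Q\|\le1$, and $Q\mathcal K$ maps the unit ball onto the ball of radius $\sigma$.

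Put $\zeta=Q(y-\bar y)$. Since $\sigma_1\le C$, we can fix a constant $a\le1$ with $aC_2\le\frac18$ and $a\sigma_1^2\le\frac12$. For $s\in\{\pm r^{-1/2}\}^r$, set
$$g_0=-a\tanh\big(\tfrac12|\zeta|\big),\qquad g_s=-a\tanh\big(\max\{\tfrac12|\zeta|,\,s\cdot\zeta\}\big).$$
Each is an infimum of functions $-a\tanh(w\cdot\zeta)$ with $|w|\le1$, so it satisfies (H2).

For $g_0$, a control with norm $\rho$ costs at least
$$\tfrac12\rho^2-\tfrac a2(\sigma\rho+C_2\rho^2)\ge-\tfrac17a^2\sigma^2.$$

For $g_s$, choose $u$ with norm $a\sigma$ and $Q\mathcal Ku=a\sigma^2s$. Then $s\cdot\zeta\ge\frac78a\sigma^2$. Since $\tanh t\ge\frac67t$ on $[0,\frac12]$, the cost is at most $-\frac14a^2\sigma^2$.

The two values differ by more than $2\varepsilon$ when $\varepsilon\le a^2\sigma^2/20$. Now take $s$ uniformly at random. At any fixed point, Hoeffding's inequality gives $\mathbb P(g_s\ne g_0)\le e^{-r/8}$. Runs with the same random numbers and at most $q$ evaluations on $g_0$ and on $g_s$ therefore coincide with probability at least $1-qe^{-r/8}$. Accuracy on both inputs forces $qe^{-r/8}\ge1/3$. ∎

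**Corollary 6.2.** *Fix $\alpha\in(0,1]$ and $\Lambda,\Gamma\ge1$. Consider all problems, of any dimension, with $m=T=1$ and $A=0$ that satisfy (H1)–(H3) with $\gamma=0$ and $\kappa=\alpha$, together with (9). Let $q(\varepsilon)$ be the least worst-case number of data evaluations and samples used by an $\varepsilon$-accurate algorithm. For small $\varepsilon$,*
$$c\,\varepsilon^{-1/(3+2\alpha)}\le\log q(\varepsilon)\le C\,\varepsilon^{-1/(3+2\alpha)}\log^3(1/\varepsilon).$$

*Proof.* The upper bound follows from Corollary 5.2 and Chebyshev's inequality.

For the lower bound, fix a nonzero $\varphi\in C_c^\infty(0,1)$ with small $C^3$ norm. In dimension $r+1$, with $x=0$ and $\xi(t)=t$, consider
$$\dot y_0=u,\qquad\dot y_i=r^{-2\alpha}\varphi'(rt-i+1)\sin(r^\alpha y_0),\quad1\le i\le r.$$
At most one component of $F$ is nonzero at any time, so (H1) holds with $\Lambda=1$. Between times $t$ and $t'$, both $F$ and $DF$ change by at most
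$$r^{-\alpha}\min(1,r|t-t'|)\le|t-t'|^\alpha.$$
Thus (H3) and (9) hold.

Integration by parts gives
$$(\mathcal Ku)_i=-r^{-1-\alpha}\int_0^1\varphi(rt-i+1)\,u(t)\,dt,\qquad1\le i\le r.$$
These $r$ functionals are orthogonal, so $\sigma_r^2\ge\|\varphi\|_{L^2}^2\,r^{-3-2\alpha}$. Apply Theorem 6.1 with $r=\lfloor c\,\varepsilon^{-1/(3+2\alpha)}\rfloor$. ∎

For $\alpha=1$, this vector field has bounded second derivatives jointly in state and time, as assumed in [3]. The same example with $\alpha=0$ satisfies (H3) with $\kappa=1$ and $\Gamma=r$. It shows that the exponent $1/3$ is optimal on the class with $\|AB\|\le\Lambda$ and $\Gamma\le1/\varepsilon$. We do not claim optimality for the narrower classes of Brownian forcing or of the equation in Test 1.

### 6.3. Test 3: Smooth costs

The hard final costs above have kinks. In a stochastic problem, later decisions create such kinks even when the data are smooth.

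**Proposition 6.3.** *There is an absolute constant $\Lambda$ with the following property. For every $r$ there are stochastic dynamics with $m=1$, $T=2$ and $A=0$, satisfying (H1) and (H3) with $\kappa=1$ and $\Gamma=Cr$, such that, for $L=0$, accuracy $r^{-8}/10$ for all final costs of $C^2$ norm at most $\Lambda$ requires $2^r/3$ evaluations.*

*Proof.* Take $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|_{L^2}=1$, and $\chi\in C_c^\infty(\mathbb R)$ with $\chi(t)=t$ for $|t|\le7$. Starting from zero, let
$$\dot y_0=u,\qquad\dot y_i=\varphi'(rt-i+1)\chi(y_0)\quad(1\le i\le r),\qquad\dot w=\varphi'(t-1)\chi(y_0).$$
The only randomness is a uniform index $I\in\{1,\dots,r\}$, revealed at time $1$. Choose $k\in C_c^\infty(\mathbb R)$ with $|k|\le2$ and $k(w)\ge-w^2/2$, with equality at $w=\pm\pi/2$. Put
$$g_0=k(w)-\sin w\,\sin y_I.$$

Since $|g_0|\le3$, we may restrict to controls whose cost is at most $6$ on each of $[0,1]$ and $[1,2]$, in every scenario. Then $|y_0|\le7$ and the dynamics are linear. Reaching $(y_1,\dots,y_r)$ costs $\frac12r^3\sum_iy_i^2$, and reaching $w$ costs $\frac12w^2$. Minimizing over $w$ after $I$ is revealed gives
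$$v=\min_{y\in\mathbb R^r}\sum_{i=1}^r\Big(\frac{r^3}2y_i^2-\frac1r|\sin y_i|\Big).$$
The minimizers are the $2^r$ points of $\{\pm\rho\}^r$, where $r^4\rho=\cos\rho\ge\frac12$.

Subtract from $g_0$ a radial bump of radius $\rho$ and height $\rho^2$, centred at one of these points chosen at random. Its $C^2$ norm is bounded by an absolute constant, and it lowers the value by at least $r^{-8}/4$. The possible supports are disjoint, so a given evaluation meets the bump with probability at most $2^{-r}$. We conclude as in Theorem 6.1. ∎

## 7. Conclusions and future works

For additive unconstrained inputs, a quadratic control cost and semiconcave data, the size of a dynamic programming tree can be bounded through the POD singular values of the linearized dynamics. The bound needs no convexity of the state costs, no nondegeneracy of the noise and no reduced space common to all trajectories. On the Hölder classes of Corollary 6.2 it gives the optimal exponent $1/(3+2\alpha)$.

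The results are asymptotic. The constants grow rapidly with $\Lambda T$, and the nested simulation is not practical as it stands. The main structural restriction is the absence of active control constraints. When the control saturates, the negative term in (13) disappears and the weighted estimate (17) is lost. Bilinear controls and multiplicative noise are also not covered. Finally, the optimal exponent for stochastic problems with smooth costs remains open, although Proposition 6.3 shows that it is positive when the coefficients may vary rapidly in time.
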